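# On the Approximability of Robust Fixed-Path Routing under Link Loss Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider maximizing the worst-case throughput of fixed paths when link success probabilities lie in a polytope of fixed dimension d ≥ 2, given by polynomially many vertices. The success probability of a path is the product of those of its links. Fixed paths were proposed as a tractable substitute for robust network coding, with column generation as a possible method for large networks. In this setting, however, network coding is a linear program of polynomial size, while the fixed-path problem is hard even to approximate. We determine the exact exponent. For networks with n links and probabilities of O(log n) bits, ratio $n^{\lfloor d/2\rfloor-\epsilon}$ is NP-hard and ratio $O(n^{\lfloor d/2\rfloor+\epsilon})$ is achievable in polynomial time, for every fixed ε > 0. For arbitrary rational probabilities, both statements hold with exponent d − 1. The lower bounds hold on series-parallel networks with unit costs and no capacity constraints.**

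## I. Introduction

Network coding [2] lets a session use whatever flow a reserved subgraph can carry once link qualities are realized. Chang, Ho, and Effros [1] studied how to choose this subgraph when loss rates are uncertain, and proved the problem coNP-hard. They then restricted the flow to fixed paths and obtained a linear program (LP) whose size is polynomial in the number of paths. That number can be exponential, so they suggested column generation and left its analysis open.

In this paper, we determine how well any polynomial-time algorithm can solve the fixed-path problem when the loss rates depend on a bounded number of uncertain parameters.

Hardness results are known for related models. Chekuri *et al.* proved coNP-hardness of network design under demand uncertainty [3], and Al-Najjar *et al.* proved inapproximability for such problems [4]. These results concern routing that adapts to the scenario. For fixed paths and a budget of link failures, Disser and Matuschke proved NP-hardness [5]. The closest work to ours is that of Matuschke [6], who proved NP-hardness for two failures by encoding fractional coloring in a chain of parallel links. We use that encoding idea. In these failure models, the dimension of the uncertainty set grows with the network.

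We know of no earlier approximation threshold for fixed paths under uncertainty of bounded dimension. We prove lower bounds with exponents ⌊d/2⌋ and d − 1, for logarithmic and unrestricted precision respectively. We also give an algorithm matching both exponents when there are polynomially many extreme scenarios. In particular, two uncertain parameters already rule out ratio $n^{1-\epsilon}$ in polynomial time, by column generation or any other method, unless P = NP.

Section II gives the model. Section III proves the lower bounds. Section IV presents a compact path formulation, and Section V evaluates its approximation ratio. Section VI concludes.

## II. Network Model and Problem Formulation

The network is a directed graph with link set $\mathcal E$, where $n=|\mathcal E|$, a source $s$ and a sink $t$. Link $l$ has a positive rational cost $c(l)$ and a rational or infinite capacity $cap(l)$. Let $\mathcal P$ be the set of simple $s$–$t$ paths, and let $c_p=\sum_{l\in p}c(l)$.

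The input lists $K$ scenarios $\mathbf w^1,\dots,\mathbf w^K\in[0,1]^{\mathcal E}$ of link success probabilities. Their entries are fractions with numerators and denominators of at most $b$ bits. The uncertainty set $W$ is their convex hull, and has dimension at most $d$. Given $\mathbf w$, losses are independent and relays only forward, so path $p$ succeeds with probability

$$f_p(\mathbf w)=\prod_{l\in p}w(l).$$

The path-constrained problem [1, Eq. (7)] becomes

$$
\begin{aligned}
z=\max_{\mathbf k\ge0}\ \min_{\mathbf w\in W}\quad&\sum_{p\in\mathcal P}k_pf_p(\mathbf w)\\
s.t.\quad&\sum_{p\ni l}k_p\le cap(l),\ \forall l\in\mathcal E\\
&\sum_pc_pk_p\le bgt.
\end{aligned}\tag{1}
$$

A solution is output as a list of paths and rates. Without capacity constraints, the minimum cost of unit throughput is $bgt/z$. In that case our results also apply to the min-cost criterion.

With network coding, one reserves a rate $\tilde k(l)$ on each link and obtains the maximum flow under capacities $\tilde k(l)w(l)$. This is a minimum over cuts of linear functions of $\mathbf w$, so its worst case is a listed scenario. The coding problem is therefore an LP with one flow per listed scenario.

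We repeatedly use the fact that a product of nonnegative affine functions is log-concave. Its superlevel sets are convex, and its minimum over a polytope is attained at a vertex.

## III. Hardness of Robust Path Selection

**Theorem 1.** *Fix $d\ge2$ and $0<\epsilon<1$. It is NP-hard to approximate (1) within*

*(a) $n^{\lfloor d/2\rfloor-\epsilon}$, even when $b=O(\log n)$;*

*(b) $n^{d-1-\epsilon}$, when $b$ is unrestricted.*

*Both statements hold for series-parallel networks with unit costs, no capacity constraints, and $K\le n^d$.*

The difficulty is to make many scenarios behave independently in few dimensions. We isolate what is needed in a definition.

Fix $q\ge1$, let $m\ge3$, and put $\eta=m^{-q-2}$. A *$(q,m)$-selector* has a rational point $\theta_{\mathbf i}$ for each $\mathbf i=(i_1,\dots,i_q)\in[m]^q$. Let $\Theta$ be the convex hull of these points. For each $a\in[q]$ and $i\in[m]$, it also has two functions with $g_{a,i}>0$ and $h_{a,i}\le g_{a,i}$ on $\Theta$. Each is a product of two rational affine functions from $\Theta$ to $[0,1]$. Writing $F=\prod_{a,i}g_{a,i}$, we require:

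- **(S1)** $h_{a,i_a}(\theta_{\mathbf i})\le\eta\,g_{a,i_a}(\theta_{\mathbf i})$ for all $\mathbf i$ and $a$.
- **(S2)** For each $\theta\in\Theta$ and each $a$, we have $h_{a,i}(\theta)\ge(1-\eta)g_{a,i}(\theta)$ for all but at most one $i$.
- **(S3)** $F(\theta_{\mathbf i})\le(1+\eta)V$ for all $\mathbf i$, where $V=\min_{\mathbf i}F(\theta_{\mathbf i})$.

By log-concavity, $F\ge V$ throughout $\Theta$.

### A. Logarithmic Precision

**Lemma 1.** *A $(q,m)$-selector in $\mathbb R^{2q}$, with numbers of $O(\log m)$ bits, can be constructed in time polynomial in $m$.*

*Proof:* Put $\delta=\eta/m^2$ and $\kappa=\eta\delta/(20qm)$. Choose rational points $y_1,\dots,y_m$ on the unit circle, within distance $\kappa$ of the respective vertices of an inscribed regular $m$-gon. The rational parametrization of the circle gives such points with $O(\log m)$ bits.

Let $\theta_{\mathbf i}=(y_{i_1},\dots,y_{i_q})$ and $\sigma_i(y)=1-\langle y_i,y\rangle$. For $\theta=(x_1,\dots,x_q)$, set

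$$h_{a,i}=\sigma_i(x_a)/3,\qquad g_{a,i}=(\sigma_i(x_a)+\delta)/3.$$

The second affine factor of each is the constant 1. Since $\sigma_i(y_i)=0$, (S1) holds.

For $i\ne j$, we have $\sigma_i(y_j)=\|y_i-y_j\|^2/2\ge2/m^2$. Thus $\sigma_i+\sigma_j\ge2/m^2$ at every vertex of the polygon, and hence on all of it. At any point, at most one $\sigma_i$ is therefore below $1/m^2$. This gives (S2).

For an exactly regular polygon, $F(\theta_{\mathbf i})$ would not depend on $\mathbf i$. The rounding changes each of its $qm$ factors by a relative amount at most $2\kappa/\delta=\eta/(10qm)$. The ratio between two values is thus at most $e^{0.3\eta}\le1+\eta$, which is (S3). ■

### B. Unrestricted Precision

With longer numbers, each index needs only one dimension. One further dimension, shared by all indices, equalizes $F$.

**Lemma 2.** *A $(q,m)$-selector in $\mathbb R^{q+1}$ can be constructed in time polynomial in $m$.*

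*Proof:* Put $B=4/\eta$ and $\Lambda=(B/\eta)^2$. For positive $(x_0,\dots,x_q)$, define

$$h_{a,i}=(x_a+\Lambda^ix_0)^2,\qquad g_{a,i}=(x_a+B\Lambda^ix_0)(x_a+B^{-1}\Lambda^ix_0).$$

With $y=x_a/(\Lambda^ix_0)$,

$$\frac{g_{a,i}}{h_{a,i}}=1+(B+B^{-1}-2)\frac{y}{(1+y)^2}.$$

This ratio is always at least 1, and is at least $B/4=1/\eta$ when $y=1$. It is at most $1+\eta$ unless $\eta/B<y<B/\eta$, which holds for at most one $i$. Hence (S1) and (S2) hold for

$$\theta_{\mathbf i}=u_{\mathbf i}\,(1,\Lambda^{i_1},\dots,\Lambda^{i_q})$$

with any positive scalars $u_{\mathbf i}$.

The polynomial $F$ is homogeneous of degree $2qm$. Binary search therefore finds rational $u_{\mathbf i}$ of polynomial length with $1\le F(\theta_{\mathbf i})\le1+\eta$. Finally, multiply all points by a common small rational so that every affine factor is at most 1 on $\Theta$. This preserves (S1)–(S3). ■

### C. Reduction from Fractional Coloring

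For every $\delta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph $H$ within $N^{1-\delta}$. This is Zuckerman's theorem [8], which derandomizes [7]. The fractional chromatic number $\chi$ is within a factor $1+\ln N$ of the chromatic number [9], so the same hardness holds for $\chi$.

By LP duality, there are two distributions:

- $\mu$, on independent sets, which covers every vertex with probability at least $1/\chi$;
- $\pi$, on vertices, which gives every independent set probability at most $1/\chi$.

*Proof of Theorem 1:* Use Lemma 1 with $q=\lfloor d/2\rfloor$ for (a), and Lemma 2 with $q=d-1$ for (b). Fix an integer $r>2q/\epsilon$. We may assume that $H$ has an edge and that $N$ is large. Put $m=N^r$ and $M=r|E(H)|$, so that $\eta\le1/(2qMm)$. Identify $[m]$ with the $r$-tuples of vertices of $H$.

The network is a series of stages, one for each $a\in[q]$, $j\in[r]$ and edge of $H$. A stage has two parallel branches, named after the endpoints of its edge. Branch $v$ is a series of $m$ pairs of links, one pair for each $i\in[m]$. If the $j$th entry of $i$ is $v$, the success probabilities of pair $i$ are the two factors of $h_{a,i}$. Otherwise they are the two factors of $g_{a,i}$.

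The scenarios are the values of these functions at the $K=m^q$ points $\theta_{\mathbf i}$. Thus $W$ is an affine image of $\Theta$ and has dimension at most $d$. There are $n=4qMm=O(N^{r+2})$ links, and every path has $n/2$ links. With unit costs and $bgt=n/2$, the only constraint is $\sum_pk_p\le1$.

For each $(a,j)$, a path chooses one endpoint of every edge. The vertices never chosen form an independent set $I_{a,j}$. Conversely, the choices can be made so that each $I_{a,j}$ contains a prescribed independent set. Say that the path *spares* $(a,i)$ if the $j$th entry of $i$ belongs to $I_{a,j}$ for every $j$. This means exactly that it uses no copy of $h_{a,i}$. Its success probability is

$$F(\theta)^M\prod\frac{h_{a,i}(\theta)}{g_{a,i}(\theta)},\tag{2}$$

where the product runs over the at most $qMm$ pairs of type $h$ on the path.

For a lower bound on $z$, draw the $qr$ prescribed sets independently from $\mu$, and use the resulting distribution on paths as $\mathbf k$. Fix $\theta\in\Theta$. By (S2), each $a$ has at most one exceptional index. All of these are spared with probability at least $\chi^{-qr}$. In that event, (2) is at least $V^M(1-\eta)^{qMm}\ge V^M/2$.

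For an upper bound, draw the $qr$ vertices making up $\mathbf i$ independently from $\pi$. A fixed path spares all $(a,i_a)$ with probability at most $\chi^{-qr}$. If it does not, (S1) gives a ratio of at most $\eta$ in (2). Its expected success probability at $\theta_{\mathbf i}$ is therefore at most

$$(1+\eta)^MV^M(\chi^{-qr}+\eta)\le4V^M\chi^{-qr},$$

since $\eta\le N^{-qr}\le\chi^{-qr}$. Every feasible solution thus has a listed scenario with throughput at most this quantity. Altogether,

$$\tfrac12V^M\chi^{-qr}\le z\le4V^M\chi^{-qr}.\tag{3}$$

Suppose we can estimate $z$ within $n^{q-\epsilon}$. If we are instead given an approximate solution, use its minimum throughput over the listed scenarios. Since $V$ is known, we obtain $\chi$ within a factor

$$(8n^{q-\epsilon})^{1/(qr)}=O\big(N^{(1+2/r)(1-\epsilon/q)}\big).$$

The exponent is a constant below 1, so the problem is NP-hard. ■

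The bounds (3) also hold if only the listed scenarios can occur. The problem is then literally [1, Eq. (7)] for the polytope spanned by $K$ vectors of path success probabilities.

## IV. A Compact Path Formulation

We now show that neither exponent can be raised.

**Theorem 2.** *For fixed $d\ge1$ and $\epsilon>0$, a deterministic polynomial-time algorithm approximates (1), with arbitrary capacities, within*

$$O\Big(n^\epsilon\min\big\{n^{\lfloor d/2\rfloor}b^{d+1},\ n^{d-1}\log(2K)\big\}\Big).$$

This section describes the algorithm, and Section V proves the ratio. Constants may depend on $d$ and $\epsilon$.

### A. Finitely Many Scenarios

Let $G=2n(d+1)$. Let $S$ consist of all weighted averages of at most $d+1$ listed scenarios, with nonnegative integer weights of total between 1 and $G$. Then $|S|=O((nK)^{d+1})$.

By Carathéodory's theorem, each $\mathbf w\in W$ is a convex combination of at most $d+1$ listed scenarios. Multiplying its coefficients by $G$ and rounding down gives the weights of a point $\mathbf w'\in S$ with $\mathbf w\ge(1-\frac1{2n})\mathbf w'$. Hence $f_p(\mathbf w)\ge f_p(\mathbf w')/2$ for every path.

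It therefore suffices to approximate the optimum $z_S\ge z$ of (1) with $S$ in place of $W$. If $n$ is bounded, we do this by listing all paths, so assume that $n$ is large.

### B. Groups of Paths

Let $X\supseteq S$ be a set of rational *test points* in $[0,1]^{\mathcal E}$, computable in polynomial time. The points outside $S$ are specified in Section V-B. A *test set* is a nonempty $T\subseteq X$ of size at most a sufficiently large constant $D$.

For each test set $T$, we use the rounding familiar from multiobjective shortest paths [10]. Delete the links that have success probability zero at some point of $T$. Label each remaining link with the integer vector

$$\big(\lceil-n\log_2w(l)\rceil\big)_{\mathbf w\in T}.$$

Form a layered graph whose states record a node, the number of links traversed from $s$ (at most $n$), and the sum of their labels. It has polynomial size.

A *group* $\Gamma$ is the set of $s$–$t$ walks ending in one reachable state. Two walks in a group have success probabilities within a factor 2 of each other at every point of $T$. For $\mathbf w\in S$, compute

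$$\gamma_\Gamma(\mathbf w)=\min_{p\in\Gamma}f_p(\mathbf w)$$

by dynamic programming in the layered graph.

Now send flow in all the layered graphs together, and let $y_\Gamma$ be the amount ending in the state of $\Gamma$. The load of a link is the total flow on its copies. Solve the polynomial-size LP

$$\max\ \min_{\mathbf w\in S}\ \sum_\Gamma y_\Gamma\gamma_\Gamma(\mathbf w)\tag{4}$$

subject to flow conservation and to the capacity and budget constraints on the loads. Decompose its solution into walks and delete cycles. This gives a feasible list of paths whose throughput on $S$ is at least the value of (4).

### C. Tame Sets of Scenarios

Call a nonempty $A\subseteq S$ *tame* if there is a linear space $\Phi$ of functions on $A$, containing the constants and of dimension at most $D$, with the following property. For each link $l$, either $w(l)=0$ throughout $A$, or $w(l)>0$ throughout $A$ and $\ln w(l)$ is uniformly within $1/n$ of a member of $\Phi$.

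**Lemma 3.** *Each tame set $A$ has a test set $T\subseteq A$ such that every path $p$ with positive success probability on $A$ lies in a group $\Gamma$ for $T$ with $\gamma_\Gamma\ge e^{-3D-2}f_p$ on $A$.*

*Proof:* We use a barycentric spanner [11]. Fix a basis of $\Phi$, and choose $\dim\Phi$ points $T\subseteq A$ whose evaluation matrix has the largest absolute determinant. By Cramer's rule,

$$\max_A|\phi|\le D\max_T|\phi|\qquad\text{for all }\phi\in\Phi.$$

Let $p'$ be a walk in the group of $p$. Its links are positive on $T$, and hence on $A$. The function $\ln(f_p/f_{p'})$ is within 2 of some $\phi\in\Phi$, and has absolute value at most $\ln2$ on $T$. Thus $|\phi|\le3$ on $T$, so $|\ln(f_p/f_{p'})|\le3D+2$ on $A$. ■

## V. Evaluation of the Approximation Ratio

If $W$ is a single point, then $S$ is tame and Lemma 3 gives a constant ratio. Otherwise we may assume that $W$ has dimension exactly $d$. Identify its affine hull with $\mathbb R^d$, using $d$ of the link probabilities as coordinates. Each $w(l)$ becomes an affine function $\ell_l$ with coefficients of $O(b)$ bits. The polytope

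$$Q=\{x\in\mathbb R^d:0\le\ell_l(x)\le1\ \ \forall l\}$$

contains $W$ and has at most $2n$ facets.

Fix a small $\alpha>0$, and put $\rho=\lceil n^\alpha\rceil$, $\xi=1/\rho$ and $R=\lceil1/\alpha\rceil$. In exponents, $O(\alpha)$ hides a constant depending only on $d$. Since $\xi^{R+1}\le1/(2n)$, Taylor expansion gives:

**(T)** If a positive function $Y$ varies by a factor at most $1+\xi$ on a set, then on that set $\ln Y$ is within $1/(2n)$ of a polynomial of degree $R$ in $Y$.

We also use standard facts about *flags*, the maximal chains of faces of a polytope. The barycentric subdivision has one simplex per flag. The bottom-vertex triangulation [13], which adds no vertices, has at most that many. A small generic translation of the bounding hyperplanes makes a polytope simple and refines its normal fan, so it does not reduce the number of flags. A simple $d$-polytope has $d!$ flags per vertex.

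### A. Bounded Precision

By the Upper Bound Theorem [12], a $d$-polytope with at most $2n$ facets has $O(n^{\lfloor d/2\rfloor})$ vertices. Hence $Q$ has a triangulation into $O(n^{\lfloor d/2\rfloor})$ simplices spanned by its vertices.

Consider one simplex, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Its vertices and the points of $S$ have $O(b+\log n)$ bits. For points of $S$ in this simplex, every nonzero $\lambda_i$ is therefore at least $2^{-O(b+\log n)}$. Classify these points by which $\lambda_i$ vanish, and by $\lfloor\log_{1+\xi}\lambda_i\rfloor$ for the others. There are $O((\rho(b+\log n))^{d+1})$ classes.

Each $\ell_l$ is a nonnegative combination of the $\lambda_i$. On a class, it either vanishes identically or is positive and varies by a factor at most $1+\xi$. By (T), the class is tame, with $\Phi$ the polynomials of degree at most $R$.

Thus $S$ is covered by $O(n^{\lfloor d/2\rfloor+O(\alpha)}b^{d+1})$ tame sets. Take an optimal solution for $S$ and divide the rate of each path equally among these sets. Send each share in the group supplied by Lemma 3, discarding it if the path has zero success probability on that set. This is feasible for (4). For small $\alpha$, it proves the first bound of Theorem 2.

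### B. Unrestricted Precision

To remove the dependence on $b$, we use hierarchical cuttings, in the manner of [13], [14]. We need the zone theorem of Aronov, Pellegrini, and Sharir [15]: in an arrangement of $h\ge2$ hyperplanes in $\mathbb R^d$, the open cells met by the boundary of a convex body have $O(h^{d-1}\log h)$ faces in total.

**Lemma 4.** *Given a $d$-simplex $\Delta$ and a multiset $\mathcal H$ of $n^{O(1)}$ hyperplanes, one can subdivide $\Delta$ in polynomial time into $O((\rho\log n)^d)$ simplices such that:*

*(i) the interior of each is met by at most $|\mathcal H|/\rho$ members of $\mathcal H$;*

*(ii) the boundary of any convex body meets the interiors of $O(\rho^{d-1}\log^dn)$ of them.*

*Proof:* Consider the pairs of open cells of the arrangement of $\mathcal H$ that are separated by more than $|\mathcal H|/(d\rho)$ members. There are $n^{O(1)}$ such pairs. Greedy selection finds $O(\rho\log n)$ members that together separate all of them. Add the facet hyperplanes of $\Delta$, and barycentrically subdivide the resulting cells inside $\Delta$.

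In one of these simplices, take $d+1$ generic interior points close to its vertices. Every member of $\mathcal H$ meeting the interior separates the first point from one of the other $d$. No selected hyperplane separates two of the points, so (i) follows.

For the counts, translate the selected and facet hyperplanes slightly and generically. Each cell inside $\Delta$ persists, becomes simple, and has at least as many flags as before. If it was met by a given convex boundary, it still is. The total count follows from the $O(h^d)$ bound on the vertices of an arrangement, and (ii) follows from the zone theorem. ■

**Lemma 5.** *In polynomial time one can construct a family of simplices with the following property. Every convex body $C\subseteq Q$ is covered by $O(n^{d-1+O(\alpha)})$ members $\Delta$ of the family, for each of which either $\Delta\subseteq C$ or $S\cap\Delta$ is a union of $O(1)$ tame sets.*

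*Proof:* We build a tree of closed simplices, starting from one that contains $Q$. We keep only simplices whose interiors meet $Q$. Since $Q$ is full-dimensional, the kept children of $\Delta$ cover $Q\cap\Delta$.

*Construction.* Along a branch, link $l$ *settles* at the first simplex on which $\ell_l\ge0$. Until then, its zero hyperplane meets the interior of the current simplex. When it settles, write $\ell_l=\sum_ia_i\lambda_i$ in the barycentric coordinates of that simplex, with $a_i\ge0$. Create the *comparison hyperplanes*

$$a_i\lambda_i=(1+\xi)^{-e}a_j\lambda_j\qquad(i\ne j,\ \ a_ia_j>0,\ \ e=0,\dots,e_0),$$

where $e_0$ is the least integer with $(1+\xi)^{-e_0}\le1/(2dn)$. There are at most $J=d(d+1)(e_0+1)=O(\rho\log n)$ of them.

The multiset $\mathcal H(\Delta)$ contains $\rho J$ copies of the zero hyperplane of each unsettled link. It also contains the comparison hyperplanes, created at $\Delta$ or its ancestors, that meet the interior of $\Delta$. If $\mathcal H(\Delta)$ is empty, $\Delta$ is a leaf. Otherwise Lemma 4 gives its children.

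A child inherits at most $|\mathcal H(\Delta)|/\rho$ members. Newly settled links add at most another $|\mathcal H(\Delta)|/\rho$, because each contributed $\rho J$ members at the parent. The root has at most $n\rho J$ members. The depth is thus at most the least $\tau$ with $(\rho/2)^\tau>n\rho J$. This $\tau$ is bounded by a constant, and

$$\rho^\tau=O(n\rho^3\log n).\tag{5}$$

In particular, the size of the tree and all bit lengths are polynomial.

*Leaves.* Classify the points of $S$ in a leaf by which barycentric coordinates vanish, over all simplices on its branch. There are $O(1)$ classes. Fix a class $A$ and a link, and write $\ell_l=\sum_ia_i\lambda_i$ in the simplex where it settled. Each term is identically zero or everywhere positive on $A$. Suppose that some term is positive.

The leaf lies on one closed side of every comparison hyperplane of this link. Hence one term $a_j\lambda_j$ is largest throughout $A$. Each other ratio $a_i\lambda_i/(a_j\lambda_j)$ is either at most $1/(2dn)$ throughout $A$, or varies by a factor at most $1+\xi$.

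Dropping the ratios of the first kind changes $\ln\ell_l$ by at most $1/(2n)$. What remains is

$$\ln a_j+\ln\lambda_j+\ln Y,$$

where $Y$ is 1 plus the remaining ratios. Apply (T) to $Y$. It follows that $\ln\ell_l$ is within $1/n$ of the span of the logarithms of the nonvanishing coordinates and the monomials of degree at most $R$ in their ratios. The sum of these spaces over the at most $\tau+1$ simplices of the branch has bounded dimension. So $A$ is tame.

*Covering $C$.* Starting at the root, replace every non-leaf simplex whose interior meets $\partial C$ by its children, and repeat. By Lemma 4 and (5), the number of simplices at the end is at most

$$\rho^{\tau(d-1)+d}(\log n)^{O(1)}=O(n^{d-1+O(\alpha)}).$$

Those whose interiors meet the interior of $C$ cover $C$. Each of them is either a leaf or has an interior avoiding $\partial C$. In the latter case it is contained in $C$. ■

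We take $X$ to be $S$ together with all vertices of these simplices that lie in $Q$.

*Proof of the second bound of Theorem 2:* Assume $z_S>0$. Let $\mathbf k$ be a basic optimal solution for $S$. It uses at most $U=|S|+n+1$ paths. Give each used path $p$ the *levels*

$$2^{-j}z_S/k_p,\qquad j=0,\dots,\lceil\log_2(2U)\rceil.$$

For $x\in S$, let $v_p(x)$ be the largest level not exceeding $f_p(x)$, or zero if there is none. Then

$$\sum_pk_pv_p(x)\ge z_S/4.\tag{6}$$

This is immediate if some $k_pf_p(x)\ge z_S$. Otherwise, the paths with $k_pf_p(x)<z_S/(2U)$ contribute at most $z_S/2$ to the throughput, and every other path has $v_p(x)\ge f_p(x)/2$.

Fix $p$ and a level $v$ such that $f_p\ge v$ somewhere in $S$. The set $C=\{x\in Q:f_p(x)\ge v/2\}$ is a convex body. Cover it using Lemma 5, and choose groups containing $p$ as follows.

- For a simplex contained in $C$, use its vertices as the test set. Every walk in the group of $p$ has success probability at least $v/4$ at those vertices, and hence throughout the simplex.
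- For any other simplex, use Lemma 3 on each of its tame sets on which $f_p>0$.

Whenever $x\in S$ and $f_p(x)\ge v$, one of these groups has $\gamma_\Gamma(x)=\Omega(v)$. Over all levels, we have chosen $O(n^{d-1+O(\alpha)}\log U)$ groups for $p$. Divide $k_p$ equally among them.

This is feasible for (4). By (6), its value is within a factor $O(n^{d-1+O(\alpha)}\log U)$ of $z_S$. Since $\log U=O(\log(nK))$, taking $\alpha$ small proves the bound. ■

## VI. Conclusions and Future Work

Fixing the paths makes robust design tractable when the paths can be listed. When only the network is given and the uncertainty has bounded dimension, the order of difficulty is reversed: network coding is solved exactly, and fixed-path routing is inapproximable. Table I summarizes the results.

**TABLE I.** Best polynomial-time ratio for fixed $d\ge2$ and polynomially many listed scenarios, assuming P ≠ NP. Exponents are tight up to an arbitrarily small constant.

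| Precision of probabilities | Routing (fixed paths) | Network coding |
|---|---|---|
| $O(\log n)$ bits | $n^{\lfloor d/2\rfloor}$ | 1 |
| Unrestricted | $n^{d-1}$ | 1 |

Our hard instances have long paths with exponentially small success probabilities. It would be useful to find the threshold when end-to-end success probabilities are bounded below. The exponent for intermediate precision also remains open, as does the existence of an approximation scheme for $d=1$.
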